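\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Var}{Var}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{f^\star}
\newcommand{\rs}{\rho_\star}
\newcommand{\Nb}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Uniform Sparse Recovery beyond the $\ell_1$ Threshold for Nearly Square Gaussian Matrices via the Frank-Wolfe Algorithm with a Spectral Search}
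\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the greedy Frank-Wolfe algorithm can be steered to the global optimum of a convex maximization model for compressed sensing. The $m\times n$ measurement matrix is Gaussian, and we require that all $\rho n$-sparse signals be recovered simultaneously. It is known that $\ell_1$ minimization fails at this task for $\rho>0.239\ldots$, however close $m/n$ is to one. We add a spectral search to the algorithm and prove that, for every fixed $\rho$ below an explicit constant $\rs\approx0.312$, it succeeds in polynomial time with high probability, provided that $m/n$ exceeds a constant $\delta(\rho)<1$. We also give evidence that $\rs$ is optimal for efficient algorithms. For $\rho>\rs$ and any fixed ratio $m/n\in(\rho,1)$, uniform recovery would solve a testing problem on which, as we prove, all polynomials of degree up to a small constant multiple of $n$ fail. As an application, Gaussian linear regression with $d$ unknowns and $O(d)$ samples can be solved in polynomial time when any fixed fraction below $\rs$ of the responses is corrupted adversarially.
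\end{abstract}

\section{Introduction}

We consider the sparse recovery model
\begin{equation}\label{eq:model}
\begin{array}{ll}
\underset{x}\min & f(x):=\min\limits_{|T|=k}\|x_{T^c}\|_1\\
\text{st.} & Ax=b.
\end{array}
\end{equation}
The objective is the sum of the $n-k$ smallest magnitudes of $x\in\RR^n$, so it vanishes exactly on the $k$-sparse vectors. The data are as follows.

\begin{assumption}\label{as:main}
Throughout the paper:
\begin{enumerate}
\item The matrix $A\in\RR^{m\times n}$ has independent standard normal entries, and $d:=n-m\ge1$.
\item We observe $b=A\xs$, where the signal $\xs$ may depend on $A$.
\end{enumerate}
\end{assumption}

Because of the second item, an algorithm must work for all sparse signals at once. This is called \emph{uniform} recovery, and the largest ratio $k/n$ for which an algorithm achieves it is its \emph{strong threshold}. When $d/n$ is small, the problem is that of correcting adversarial errors in a real linear code of rate $d/n$ \cite{ct}. Equivalently, it is linear regression with adversarially corrupted responses \cite{kp}.

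In terms of the positive and negative parts of $x$, model \eqref{eq:model} is a convex maximization problem. The same holds for the logarithmic model behind reweighted $\ell_1$ minimization (RWL1) \cite{cwb}. Akta\c{s} and Kroer \cite{ak} view RWL1 as an instance of the greedy Frank-Wolfe (GFW) algorithm. They use the Kurdyka-\L{}ojasiewicz inequality to prove that a variant, RWL1 Split, converges to a stationary point. Their analysis leaves open whether this point is the signal, and hence whether the nonconvex model offers a better guarantee than $\ell_1$ minimization.

For random signals independent of $A$, improvements over $\ell_1$ minimization are known. Khajehnejad, Xu, Avestimehr and Hassibi \cite{kxah} proved one for a two-step reweighted method, and \cite{mro} is a recent study of message passing with the logarithmic penalty. Less is known about uniform recovery. Dwork, McSherry and Talwar \cite{dmt} showed that the strong threshold of $\ell_1$ minimization tends to $\rho_1=0.239\ldots$ as $m/n\to1$, although the signal is determined by $b$ whenever $k\le m/2$. Global minimizers of the $\ell_p$ quasi-norm close this gap as $p\to0$ \cite{wxt,kp}, but no efficient way to compute them is known. Sum-of-squares algorithms for list-decodable regression tolerate more errors \cite{kkk,ry}, but their guarantees need $n$ to be a large power of $d$. It is recorded in \cite[Section 1]{kxah} as an open question whether any polynomial-time algorithm has a larger strong threshold than $\ell_1$ minimization for Gaussian matrices.

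Our main result answers this question affirmatively for all fixed ratios $m/n$ sufficiently close to one. The relevant constant is
\begin{equation}\label{eq:variational}
\rs=\min\big\{\Pr(Y\ne Z):\ Z\sim N(0,1),\ \EE[Z\mid Y]=0,\ \EE[Z^2\mid Y]=1\big\}.
\end{equation}
We solve this variational problem exactly and find $\rs\approx0.312$. We then prove the following.
\begin{enumerate}
\item If $k\le(\rs-\gamma)n$ and $d\le10^{-4}\gamma^2n$ for a fixed $\gamma>0$, then with high probability GFW with a spectral search recovers every $k$-sparse signal in at most $k+1$ polynomial-time iterations. The recovery is stable for approximately sparse signals (Theorem \ref{thm:main}).
\item A fixed number of reweighting steps with positive Lipschitz weights, such as those of RWL1 and RWL1 Split, does not improve on $\rho_1$ in the limit $m/n\to1$ (Proposition \ref{prop:rw}).
\item If $\rho>\rs$, $m>\rho n$ and $n=o(d^{3/2})$, then uniform recovery of $\rho n$-sparse signals would solve a testing problem on which polynomials of degree $10^{-4}d^3/n^2$ fail (Theorem \ref{thm:lowdeg}).
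\end{enumerate}
The first two statements are unconditional. The third is a theorem about polynomials, which is a standard form of evidence for computational hardness \cite{kwb} and does not rule out all efficient algorithms. The constants in the first statement are far from practical.

Here is the idea. At a feasible point $x$, the entries of the error $x-\xs$ look Gaussian after scaling, and they coincide with the entries of $x$ outside the support of $\xs$. Think of the former as $Z$ and of the latter as $Y$. A reweighting step responds to $\EE[Z\mid Y]$, which an adversary can cancel with a fraction $\rho_1$ of the coordinates. An eigenvector computation also detects $\EE[Z^2\mid Y]-1$, and cancelling both requires a fraction $\rs$.

Several ingredients come from earlier work. In single-index models with independent samples, the first two conditional moments are known to govern what can be learned efficiently from linearly many samples \cite{mm,dplb}. Moment matching is a standard source of lower bounds in robust statistics \cite{dks,dkpps}. Searching for a descent step in a small subspace obtained from moments is the moment descent idea of \cite{ll}. What we add is the solution of \eqref{eq:variational}, and an algorithm built from its dual solution that reaches $\rs$ for every signal.

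Section \ref{sec:review} recalls known results, and Section \ref{sec:threshold} solves \eqref{eq:variational}. Section \ref{sec:main} gives the algorithm and its convergence proof. Section \ref{sec:limits} contains the negative results, and Section \ref{sec:app} the applications. The minimizer in \eqref{eq:variational} is constructed in Appendix \ref{ap:coupling}.

We write $Z$ for a standard normal variable, $\varphi$ for its density, and $\|\cdot\|$ for the Euclidean norm. The vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. The set $S_j(x)$ indexes $j$ largest magnitudes of $x$, with ties broken arbitrarily. We put $V=\ker A$ and let $P$ be the orthogonal projection onto $V$.

\section{Review of Existing Results}\label{sec:review}

\subsection{Greedy Frank-Wolfe and Reweighting}

To maximize a convex function, GFW repeatedly maximizes its linearization at the current point over the feasible set \cite{man,lt,ak}. Write $x=x^+-x^-$ with $x^\pm\ge0$. Model \eqref{eq:model} asks to maximize the convex function $-\min_{|T|=k}\sum_{i\notin T}(x_i^++x_i^-)$ over a polyhedron; see \cite{gtt} for this penalty. With a subgradient in place of the gradient, the GFW step from $\tilde x$ is the linear program
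\begin{equation}\label{eq:gfw}
\min\{\|x_{T^c}\|_1: Ax=b\},\qquad T=S_k(\tilde x).
\end{equation}
Smooth separable penalties lead instead to iterations of the form
\begin{equation}\label{eq:rw}
x_t\in\argmin\Big\{\sum_{i=1}^n\omega_t(x_{t-1,i})\,x_i^++\omega_t(-x_{t-1,i})\,x_i^-:\ Ax=b\Big\},
\end{equation}
where $\omega_0\equiv1$. For $t\ge1$, RWL1 uses $\omega_t(v)=\epsilon/(\epsilon+|v|)$, and RWL1 Split uses $\omega_t(v)=\epsilon/(\epsilon+v^+)$.

\subsection{The Threshold of \texorpdfstring{$\ell_1$}{l1} Minimization}

Let $q_1=\sqrt{2\ln2}$ and $\rho_1=\Pr(|Z|>q_1)=0.239\ldots$. Then
\begin{equation}\label{eq:q1}
\int_0^{q_1}t\varphi(t)\,dt=\int_{q_1}^\infty t\varphi(t)\,dt.
\end{equation}
Uniform recovery by $\ell_1$ minimization requires $\|h_T\|_1<\|h_{T^c}\|_1$ for all nonzero $h\in V$ and all $|T|\le k$. The space $V$ contains a standard Gaussian vector. By \eqref{eq:q1}, this vector violates the condition with high probability if $k\ge\rho n$ for a fixed $\rho>\rho_1$. Conversely, every $\rho<\rho_1$ is achieved when $d/n$ is small enough \cite{dmt}.

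\subsection{Gaussian Matrices}\label{sec:gauss}

The space $V$ is a uniformly random subspace of dimension $d$. We may therefore write $V=\range(G)$, where $G\in\RR^{n\times d}$ is a standard Gaussian matrix with rows $g_1,\dots,g_n$. Conversely, $A$ can be sampled from $G$ as $(A'A'^T)^{1/2}W$. Here $A'$ is an independent Gaussian $m\times n$ matrix, and the rows of $W$ are a uniformly random orthonormal basis of $\range(G)^\perp$.

We use three standard facts \cite{ds,blm}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $F$ is $\lambda$-Lipschitz in the Frobenius norm, then $\Pr(F(G)>\EE F(G)+t)\le e^{-t^2/(2\lambda^2)}$.
\item The expected operator norm of a $j\times d$ Gaussian matrix is at most $\sqrt j+\sqrt d$. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt d+t$ of $\sqrt n$.
\item Let the pairs $(g_i,y_i)$ be i.i.d., and let $\chi_y$ be $1$-Lipschitz with $\chi_y(0)=0$ for every $y$. Then
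\[
\EE\sup_{\|\theta\|\le R}\Big|\frac1n\sum_{i=1}^n\chi_{y_i}(g_i^T\theta)-\EE\chi_{y_1}(g_1^T\theta)\Big|\le4R\sqrt{d/n}.
\]
This is symmetrization followed by the contraction principle.
\end{enumerate}

\section{The Two-Moment Threshold}\label{sec:threshold}

\begin{definition}
A pair $(Z,Y)$ of real random variables is \emph{matched} if $Z\sim N(0,1)$, $\EE[Z\mid Y]=0$ and $\EE[Z^2\mid Y]=1$.
\end{definition}

The optimal matched pair alters $Z$ in the two tails and on two short intervals near $\pm0.26$. The next lemma locates these sets.

\begin{lemma}\label{lem:const}
There are $s\in[0.25,0.27]$, $w\in(0,0.02)$ and $q\in(1,1.05)$ such that, with $z_\pm=\sqrt{1+s^2}\pm s$ and $B=(s-w,s+w)$,
\begin{align}
\int_B(1-t^2)\varphi(t)\,dt&=z_-\varphi(z_-)-z_+\varphi(z_+),\label{eq:E1}\\
2\varphi(q)&=\varphi(z_-)+\varphi(z_+)-\int_Bt\varphi(t)\,dt,\label{eq:E2}\\
w^2&=1+s^2-4qs.\label{eq:E3}
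\end{align}
\end{lemma}

\begin{proof}
Fix $s\in[0.25,0.27]$, and put $p=\sqrt{1+s^2}$ and $E=e^{-s^2}\cosh(ps)$. Since $\varphi(z_\pm)=\varphi(1)e^{-s^2\mp ps}$, we have
\begin{align*}
\varphi(z_-)+\varphi(z_+)&=2\varphi(1)E,\\
z_-\varphi(z_-)-z_+\varphi(z_+)&=2\varphi(1)E\,(p\tanh(ps)-s).
\end{align*}
The bounds $1+v^2/2\le\cosh v\le e^{v^2/2}$ give $0.96<E<1$. The bounds $v-v^3/3\le\tanh v\le v$ give $0<p\tanh(ps)-s\le s^3<0.02$. Thus the right side of \eqref{eq:E1} is positive and less than $0.04\varphi(1)<0.01$.

On $[0.23,0.29]$ we have $(1-t^2)\varphi(t)>0.3$. Hence \eqref{eq:E1} has a unique solution $w\in(0,0.02)$, which is continuous in $s$. On the same interval $t\le(1-t^2)/3$, so $\int_Bt\varphi(t)\,dt<0.014\varphi(1)$. The right side of \eqref{eq:E2} therefore lies between $0.953\cdot2\varphi(1)$ and $2\varphi(1)$. Since $\varphi(1.05)<0.951\varphi(1)$, equation \eqref{eq:E2} has a unique solution $q\in(1,1.05)$, also continuous in $s$.

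Finally, $1+s^2-4qs-w^2$ is positive at $s=0.25$ and negative at $s=0.27$. It vanishes at some point in between.
\end{proof}

Fix such a triple. Note that $z_-z_+=1$, $0.76<z_-<0.79$ and $1.28<z_+<1.31$. We define
\begin{equation}\label{eq:rho}
O=\{z: |z|\in B\text{ or }|z|>q\},\qquad \rs=\Pr(Z\in O).
\end{equation}
Theorem \ref{thm:var} will show that this agrees with \eqref{eq:variational}. Numerically, $s\approx0.258$, $w\approx0.007$, $q\approx1.034$ and $\rs\approx0.312$. The proofs use only the bounds $0.29<\rs<0.35$, which follow from the ranges in Lemma \ref{lem:const}.

We now give the dual solution. Let $\alpha=1/(2q)<1/2$ and $\beta=1/(4qs)<1$, and define
\[
Q_0(z)=\beta(z^2-1),\qquad Q_1(z)=-\alpha z,\qquad Q_{-1}(z)=\alpha z.
\]
Let $\overline Q$ and $\underline Q$ be the pointwise maximum and minimum of these three functions, and put $\psi=\max\{\overline Q,\,1+\underline Q\}$. The \emph{label} of a number $y$ is $c(y)=\sign(y)$ if $|y|>z_-$, and $c(y)=0$ otherwise.

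\begin{lemma}\label{lem:dual}
We have $\EE\psi(Z)=1-\rs$, and $\psi-Q_0$ is $4$-Lipschitz. Moreover, for all $y,z\in\RR$,
\begin{equation}\label{eq:pointwise}
Q_{c(y)}(z)\le\psi(z)-1+\min\{1,5|y-z|\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\alpha=2s\beta$, the function $\underline Q(z)$ equals $Q_0(z)$ for $|z|\le z_-$ and $-\alpha|z|$ otherwise. In particular $\underline Q(z)=Q_{c(z)}(z)$. Similarly, $\overline Q(z)$ equals $\alpha|z|$ for $|z|\le z_+$ and $Q_0(z)$ otherwise.

For $|z|\le z_-$, the inequality $\overline Q(z)>1+\underline Q(z)$ reads $(|z|-s)^2<1+s^2-4qs$. By \eqref{eq:E3}, this means $|z|\in B$. For $|z|>z_-$, the inequality holds exactly when $|z|>q$. Thus $\psi=\overline Q$ on $O$ and $\psi=1+\underline Q$ off $O$. Using $\varphi'=-t\varphi$ and $(t\varphi)'=(1-t^2)\varphi$, we obtain
\begin{align*}
\EE\psi(Z)-(1-\rs)={}&2\beta\Big(z_+\varphi(z_+)-z_-\varphi(z_-)+\int_B(1-t^2)\varphi(t)\,dt\Big)\\
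&+2\alpha\Big(2\varphi(q)-\varphi(z_-)-\varphi(z_+)+\int_Bt\varphi(t)\,dt\Big).
\end{align*}
Both brackets vanish by \eqref{eq:E1} and \eqref{eq:E2}.

The continuous function $\psi-Q_0$ is zero for $|z|\ge z_+$. Elsewhere its slope is at most $\alpha+2\beta z_+<4$ in absolute value.

If $|y-z|\ge1/5$, then \eqref{eq:pointwise} follows from $\overline Q\le\psi$. If $c(y)=c(z)$, it follows from $\underline Q\le\psi-1$. In the remaining case, by symmetry, we may assume that $z_-$ lies between $y$ and $z$, so that $y,z\in[0,1]$ and the two labels are $0$ and $1$. The function $Q_0-Q_1$ vanishes at $z_-$ and is $5$-Lipschitz on $[0,1]$. Hence $Q_{c(y)}(z)\le Q_{c(z)}(z)+5|y-z|$, which gives \eqref{eq:pointwise}.
\end{proof}

\begin{theorem}\label{thm:var}
The minimum of $\Pr(Y\ne Z)$ over all matched pairs is the constant $\rs$ in \eqref{eq:rho}.
\end{theorem}

\begin{proof}
A matched pair satisfies $\EE Q_{c(Y)}(Z)=0$. Taking expectations in \eqref{eq:pointwise} gives $0\le-\rs+\Pr(Y\ne Z)$. Proposition \ref{prop:coupling} provides a pair attaining equality.
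\end{proof}

\section{Global Convergence of GFW with a Spectral Search}\label{sec:main}

Fix $\gamma\in(0,\rs)$ and set
\[
\eta=\gamma/100,\qquad r=\lceil2/\eta^2\rceil,\qquad L=\lceil3200/\eta^4\rceil.
\]
In this section we assume
\begin{equation}\label{eq:regime}
k\le(\rs-\gamma)n,\qquad d\le\eta^2n.
\end{equation}

We attach a neighborhood to each feasible point $x$. For each integer $i$ with $0\le i\le1/\eta$, let $T=S_{\lceil i\eta n\rceil}(x)$, and collect the following directions:
\begin{itemize}
\item the vector $P\sign(x_T)/\sqrt n$;
\item orthonormal eigenvectors for the $\min\{r,d\}$ largest eigenvalues of the quadratic form $h\mapsto\|h_T\|^2$ on $V$.
\end{itemize}
All these directions lie in $V$ and have norm at most one. Let $\Nb(x)$ consist of $x$ and the points
\[
x\pm\frac{\eta^2f(x)}{2\sqrt n}\,v,
\]
where $v$ runs over the collected directions. Let $\Nb^L(x)$ be the set of points reachable from $x$ by $L$ moves to a neighbor. All its points are feasible, and its size is bounded in terms of $\gamma$ alone.

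\begin{algorithm}[ht]
\caption{GFW with a spectral search}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A$, $b$, $k$, $\gamma$
\STATE $x_0\in\argmin\{\|x\|_1:Ax=b\}$
\FOR{$t=0,1,2,\dots$}
\STATE $\tilde x_t\in\argmin\{f(x):x\in\Nb^L(x_t)\}$
\STATE $T_t=S_k(\tilde x_t)$
\STATE $x_{t+1}\in\argmin\{\|x_{T_t^c}\|_1:Ax=b\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The search in line 4 is responsible for the improved threshold. The GFW step \eqref{eq:gfw} in line 6 gives exact termination, after a number of iterations that does not depend on the magnitudes in $\xs$.

We first collect the properties of $V$ that we need. The third one is what lets us handle sets $T$ chosen by an adversary: such a set can create outlying eigenvalues, but only a bounded number of them.

\begin{lemma}\label{lem:kernel}
Under \eqref{eq:regime}, the following hold with probability at least $1-5e^{-\eta^2n/2}$.
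\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item $\frac1n\sum_i\psi(z_i)\le1-\rs+28\eta$ for all $z\in V$ with $\|z\|=\sqrt n$.
\item $\sqrt n\|h\|\le40\|h_{I^c}\|_1$ for all $h\in V$ and all $|I|\le2k$.
\item For every $T\subseteq\{1,\dots,n\}$, the form $h\mapsto\|h_T\|^2$ on $V$ has fewer than $r$ eigenvalues exceeding $|T|/n+9\eta$.
\item All singular values of $G$ lie in $[(1-2\eta)\sqrt n,(1+2\eta)\sqrt n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F2), property (K4) fails with probability at most $2e^{-\eta^2n/2}$. Let $\chi$ be a fixed $1$-Lipschitz function. The quantity
\[
\sup_{\|u\|=1}\Big|\frac1n\sum_i\chi(g_i^Tu)-\EE\chi(Z)\Big|
\]
is $n^{-1/2}$-Lipschitz in $G$, and its mean is at most $4\eta$ by (F3). By (F1), it is at most $5\eta$ except with probability $e^{-\eta^2n/2}$. Every $z\in V$ with $\|z\|=\sqrt n$ equals $\sqrt n\,Gu/\|Gu\|$ for a unit vector $u$, and (K4) gives $\|z-Gu\|_1\le2\eta n$. Therefore
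\begin{equation}\label{eq:lln}
\Big|\frac1n\sum_i\chi(z_i)-\EE\chi(Z)\Big|\le7\eta\quad\text{for all such }z.
\end{equation}

We use \eqref{eq:lln} twice. The choice $\chi=(\psi-Q_0)/4$ gives (K1), because $\sum_iQ_0(z_i)=0=\EE Q_0(Z)$. Next take $\chi(v)=\min\{|v|,0.4\}$. Since $\Pr(|Z|\le t)\le0.8t$, we have $\EE\chi(Z)\ge0.336$. As $|I|\le0.7n$ and $\eta<0.0035$,
\[
\frac1n\|z_{I^c}\|_1\ge0.336-7\eta-0.7\cdot0.4>\frac1{40}.
\]
This proves (K2).

For (K3) we may assume $r\le d$. Let $G_T$ be $G$ with the rows outside $T$ set to zero. The average of its $r$ largest singular values is $r^{-1/2}$-Lipschitz in $G$, and its mean is at most $\sqrt{|T|}+\sqrt d$ by (F2). By (F1), the $r$th singular value of $G_T$ is at most $\sqrt{|T|}+2\eta\sqrt n$ except with probability $e^{-r\eta^2n/2}\le e^{-n}$. This bound holds for all $T$ at once except with probability $2^ne^{-n}\le e^{-\eta^2n/2}$. By (K4) and the Courant-Fischer theorem, the $r$th eigenvalue of the form is then at most
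\[
\Big(\frac{\sqrt{|T|/n}+2\eta}{1-2\eta}\Big)^2\le\frac{|T|}n+9\eta.\qedhere
\]
\end{proof}

The rest of the argument is deterministic. Assume (K1)--(K3), let $\xs\in\RR^n$ be arbitrary, and put $\fs=f(\xs)$. Every feasible $x$ satisfies
\begin{equation}\label{eq:equiv}
f(x)-\fs\le\sqrt n\,\|x-\xs\|\le40\,(f(x)+\fs).
\end{equation}
The first inequality holds because $f$ is $1$-Lipschitz in the $\ell_1$ norm. The second is (K2) with $I=S_k(x)\cup S_k(\xs)$.

\begin{lemma}\label{lem:step}
If $x$ is feasible and $f(x)>\fs/\eta$, then some $x'\in\Nb(x)$ satisfies
\[
\|x'-\xs\|^2\le(1-\eta^4/160)\,\|x-\xs\|^2.
\]
\end{lemma}

\begin{proof}
Let $h=x-\xs$. By \eqref{eq:equiv},
\begin{equation}\label{eq:equiv2}
0<f(x)/2\le\sqrt n\,\|h\|\le80f(x).
\end{equation}
Put $\Delta=\|h\|/\sqrt n$, $z=h/\Delta$ and $y=x/\Delta$. Then $y-z=\xs/\Delta$ and $\fs/(n\Delta)\le2\eta$. Separating the $k$ largest entries of $\xs$ from the others gives
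\begin{equation}\label{eq:mismatch}
\frac1n\sum_i\min\{1,5|y_i-z_i|\}\le\frac kn+10\eta\le\rs-90\eta.
\end{equation}

The set $T'=\{i:|y_i|>z_-\}$ indexes the $|T'|$ largest magnitudes of $x$. Hence one of the sets $T$ used to define $\Nb(x)$ satisfies $T\subseteq T'$ and $|T'\setminus T|\le\eta n$. Let $c_i$ be the $i$th entry of $\sign(x_T)$. Outside $T'\setminus T$ we have $c_i=c(y_i)$, and we apply \eqref{eq:pointwise}. On $T'\setminus T$ we use $Q_{c_i}\le\psi$. Together with (K1) and \eqref{eq:mismatch}, this yields
\[
\frac1n\sum_iQ_{c_i}(z_i)\le(1-\rs+28\eta)-1+(\rs-90\eta)+\eta=-61\eta.
\]
In terms of the unit vector $\hat h=h/\|h\|$, the last inequality reads
\[
\alpha\,\frac{\sign(x_T)^T\hat h}{\sqrt n}+\beta\Big(\|\hat h_T\|^2-\frac{|T|}n\Big)\ge61\eta.
\]
Since $\alpha+\beta<3/2$, the factor multiplying $\alpha$ or the factor multiplying $\beta$ is at least $40\eta$.

In the first case, $v=P\sign(x_T)/\sqrt n$ satisfies $v^T\hat h\ge40\eta$. In the second case, let $v_1,v_2,\dots$ be the eigenvectors collected for $T$. All eigenvalues of the form are at most one, so (K3) gives
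\[
\frac{|T|}n+40\eta\le\|\hat h_T\|^2\le\sum_j(v_j^T\hat h)^2+\frac{|T|}n+9\eta.
\]
Hence $(v_j^T\hat h)^2\ge31\eta/r\ge10\eta^3$ for some $j$.

In both cases, up to sign, a collected direction $v$ satisfies $v^Th\ge\eta^2\|h\|$. By \eqref{eq:equiv2}, the step size $\tau=\eta^2f(x)/(2\sqrt n)$ lies between $\eta^2\|h\|/160$ and $\eta^2\|h\|$. Therefore
\[
\|h-\tau v\|^2\le\|h\|^2-2\tau\eta^2\|h\|+\tau^2\le\|h\|^2-\tau\eta^2\|h\|\le(1-\eta^4/160)\|h\|^2,
\]
and we take $x'=x-\tau v$.
\end{proof}

The algorithm cannot tell which neighbor is the good one. After $L$ good moves, however, the gain is large enough to be visible in the objective.

\begin{lemma}\label{lem:search}
For every feasible $x$, the minimum of $f$ over $\Nb^L(x)$ is at most $\max\{f(x)/100,\ \fs/\eta\}$.
\end{lemma}

\begin{proof}
Suppose that $f>\fs/\eta$ on all of $\Nb^L(x)$. Applying Lemma \ref{lem:step} $L$ times gives a point $x'\in\Nb^L(x)$ with $\|x'-\xs\|\le e^{-10}\|x-\xs\|$. Inequality \eqref{eq:equiv2} holds at both $x$ and $x'$, so $f(x')\le160e^{-10}f(x)\le f(x)/100$.
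\end{proof}

We can now prove the main result.

\begin{theorem}[Global convergence]\label{thm:main}
Let $\gamma\in(0,\rs)$, $k\le(\rs-\gamma)n$ and $n-m\le10^{-4}\gamma^2n$. Under Assumption \ref{as:main}, with probability at least $1-5\exp(-\gamma^2n/20000)$ over $A$, Algorithm \ref{alg:main} has the following properties.
\begin{enumerate}
\item For every $\xs\in\RR^n$ and every $t\ge0$,
\[
\|x_t-\xs\|\le\frac{40}{\sqrt n}\Big(100^{-t}\|\xs\|_1+\frac{101}{\gamma}f(\xs)\Big).
\]
\item For every $k$-sparse $\xs$, we have $x_{k+1}=\xs$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{lem:kernel}. Both $\tilde x_t$ and $\xs$ are feasible in line 6. Writing $e_t=\|\xs_{T_t^c}\|_1$, we get
\begin{equation}\label{eq:lp}
f(x_{t+1})\le\min\{f(\tilde x_t),e_t\}.
\end{equation}
By Lemma \ref{lem:search} and induction, $f(x_t)\le\max\{100^{-t}f(x_0),\fs/\eta\}$. Since $f(x_0)\le\|x_0\|_1\le\|\xs\|_1$, the first statement follows from \eqref{eq:equiv}.

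Now let $\fs=0$. By \eqref{eq:equiv},
\[
e_t\le\|\tilde x_t-\xs\|_1+f(\tilde x_t)\le41f(\tilde x_t).
\]
Lemma \ref{lem:search} and \eqref{eq:lp} then give $e_{t+1}\le0.41f(x_{t+1})\le0.41e_t$. Thus $e_t>\sum_{u>t}e_u$ whenever $e_t>0$. For such a $t$, some index in the support of $\xs$ lies outside $T_t$ but belongs to $T_u$ for every $u>t$. Different values of $t$ give different indices, so $e_t>0$ for at most $k$ values of $t$. The sequence $e_t$ is nonincreasing, and hence $e_k=0$. By \eqref{eq:lp} and \eqref{eq:equiv}, we conclude that $x_{k+1}=\xs$.
\end{proof}

An iteration solves one linear program and computes $\exp(O(\gamma^{-4}\log(1/\gamma)))$ symmetric eigendecompositions. For fixed $\gamma$ the algorithm therefore runs in polynomial time. Exact eigenvectors are not essential. Replacing each form by one within $\eta$ in operator norm only changes $31\eta/r$ to $29\eta/r$ in the proof of Lemma \ref{lem:step}, which needs just $\eta^4$.

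Taking $\gamma<\rs-\rho_1$ shows that, for every fixed ratio $m/n\in[1-10^{-4}\gamma^2,1)$, the strong threshold of Algorithm \ref{alg:main} is strictly larger than that of $\ell_1$ minimization.

\section{Limits of Reweighting and of Low-Degree Methods}\label{sec:limits}

Both results in this section use the same signal. Take a pair $(Z,Y)$ with $Z\sim N(0,1)$ and a unit vector $u\in\RR^d$. Independently for each $i$, draw $y_i$ from the law of $Y$ given $Z=g_i^Tu$, and put
\begin{equation}\label{eq:planted}
\xs=y-Gu.
\end{equation}
Then $b=Ay$, and the feasible points are $y-G\theta$ for $\theta\in\RR^d$. If $\Pr(Y\ne Z)<\rho$, then $\xs$ is $\rho n$-sparse with probability tending to one.

\subsection{Reweighting Alone}

The signal in the next result does not depend on the weights, so tuning them to its scale does not help.

\begin{proposition}\label{prop:rw}
For every $\rho>\rho_1$ there is a pair $(Z,Y)$ with $\Pr(Y\ne Z)<\rho$ and the following property. For every $N$ and all Lipschitz functions $\omega_1,\dots,\omega_N:\RR\to(0,1]$, there is $\xi>0$ such that, if $d\le\xi n$, the iterates \eqref{eq:rw} for the signal \eqref{eq:planted} satisfy
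\[
\min_{0\le t\le N}\|x_t-\xs\|\ge\sqrt n/2
\]
with probability tending to one as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $Y=Z$ if $|Z|\le q_1$. Otherwise let $Y=-\sign(Z)U$, where $U$ is independent with density proportional to $t\varphi(t)$ on $(0,q_1)$. By \eqref{eq:q1}, $\EE[Z\mid Y]=0$. With a fixed positive probability smaller than $\rho-\rho_1$, replace $Y$ by an independent standard normal variable. This defines the pair.

Fix $t$, and put $J_y(v)=\omega_t(y)v^++\omega_t(-y)v^-$ and $\chi_y(v)=J_y(y-v)-J_y(y)$. In each of the two mixture components, $\EE[g_1\mid y_1]=0$. By Jensen's inequality, each makes a nonnegative contribution to $\EE\chi_{y_1}(g_1^T\theta)$. The contribution of the independent component depends only on $R=\|\theta\|$. Call it $a_t(R)$. It is positive for $R>0$, because $J_y$ is not affine.

Consider the supremum in (F3). By the Efron-Stein inequality, its variance is at most $2R^2n^{-2}(\EE\|G\|_{\rm op}^2+n)=O(1/n)$. So with probability tending to one it is at most $5R\sqrt\xi$, and also $\|G\|_{\rm op}\le3\sqrt n$.

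Write $x_t=y-G\theta_t$, and let $\lambda_t$ be the Lipschitz constant of $\omega_t$. Iteration \eqref{eq:rw} evaluates the weights at $x_{t-1}$ instead of $y$. The resulting change in $\sum_i\chi_{y_i}(g_i^T\theta)$ is at most $\lambda_t\|G\theta_{t-1}\|\|G\theta\|$. Hence, for $\|\theta\|=R$, the objective of \eqref{eq:rw} at $y-G\theta$ exceeds its value at $y$ by at least
\[
n\big(a_t(R)-5R\sqrt\xi-9\lambda_tR\|\theta_{t-1}\|\big).
\]
The last term is absent for $t=0$. If this expression is positive, convexity gives $\|\theta_t\|<R$.

Choose radii $R_N,R_{N-1},\dots,R_0\in(0,1/4]$ in this order so that $9\lambda_tR_tR_{t-1}\le a_t(R_t)/2$, and then choose $\xi$ small enough. By induction, $\|\theta_t\|<R_t$ for all $t\le N$. Since $x_t-\xs=G(u-\theta_t)$, the claim follows from (F2).
\end{proof}

\subsection{A Low-Degree Barrier at \texorpdfstring{$\rs$}{the Threshold}}

Let $\rho>\rs$. By Theorem \ref{thm:var}, we can fix a matched pair with $\Pr(Y\ne Z)<\rho$. Let $\mathbb P$ be the law of $(G,y)$ in \eqref{eq:planted}, with $u$ uniform on the unit sphere. Let $\mathbb Q$ be the law under which $G$ and $y$ are independent with the same marginals. The calculation for the second statement below is the usual one for single-index models \cite{kwb,dplb}.

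\begin{theorem}\label{thm:lowdeg}
Let $\rho>\rs$, and let $n\to\infty$ with $m>\rho n$ and $n=o(d^{3/2})$.
\begin{enumerate}
\item Suppose that a decoder recovers all $\rho n$-sparse signals with probability $1-o(1)$ over $A$. Then one call to it, with polynomial additional work, distinguishes $\mathbb P$ from $\mathbb Q$ with error probability $o(1)$.
\item Let $F(G,y)\in L^2(\mathbb Q)$ be a polynomial of degree $D\le10^{-4}d^3/n^2$ in $G$, with coefficients that are arbitrary functions of $y$. Then, uniformly in $F$,
\[
|\EE_{\mathbb P}F-\EE_{\mathbb Q}F|\le o(1)\sqrt{\Var_{\mathbb Q}F}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Sample $A$ from $G$ as in Section \ref{sec:gauss}, and run the decoder on $b=Ay$. Accept if its output is feasible, $\rho n$-sparse and different from $y$. Under $\mathbb P$, the output is $\xs\ne y$ with probability $1-o(1)$, and we accept. Acceptance implies that $y$ agrees with some $G\theta$, $\theta\ne0$, on at least $(1-\rho)n>d$ coordinates. Under $\mathbb Q$ this has probability zero. Indeed, for $|I|=d+1$, the matrix $G_I$ is almost surely injective, and its range almost surely misses $y_I$ unless $y_I=0$. This proves the first statement.

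Expand $F=\sum_{|a|\le D}F_a(y)H_a(G)$ in orthonormal Hermite polynomials. The vector $y$ has the same law under $\mathbb P$ and $\mathbb Q$. By the Cauchy-Schwarz inequality,
\[
|\EE_{\mathbb P}F-\EE_{\mathbb Q}F|^2\le M\Var_{\mathbb Q}F,\qquad M=\sum_{1\le|a|\le D}\EE\big(\EE_{\mathbb P}[H_a(G)\mid y]\big)^2.
\]
For a single row $g$ and a multi-index $a$ of degree $j$, we have $\EE[H_a(g)\mid g^Tu]=\sqrt{j!/a!}\,u^aH_j(g^Tu)$. Put $\nu_j=\EE(\EE[H_j(Z)\mid Y])^2\in[0,1]$. Then $\nu_0=1$, and $\nu_1=\nu_2=0$ because the pair is matched. Under $\mathbb P$, the vector $y$ is independent of $u$, and the pairs $(g_i,y_i)$ are independent given $u$. With an independent copy $u'$ of $u$, the multinomial theorem gives
\[
M=\sum_{j=3}^DC_j\,\EE(u^Tu')^j,
\]
where $C_j$ is the coefficient of $t^j$ in $(\sum_i\nu_it^i)^n$.

In each term contributing to $C_j$, at most $j/3$ factors have positive degree. Hence $C_j\le2^j\sum_{i\le j/3}\binom ni\le2^j(3en/j)^{j/3}$. Also $0\le\EE(u^Tu')^j\le(j/d)^{j/2}$. Therefore
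\[
M\le\sum_{j=3}^D\Big(\frac{5000\,n^2j}{d^3}\Big)^{j/6}.
\]
The $j$th term is at most $2^{-j/6}$, and it tends to zero for fixed $j$. By dominated convergence, $M\to0$.
\end{proof}

When $m/n$ is fixed, the degree allowed in Theorem \ref{thm:lowdeg} is proportional to $n$. For comparison, spectral methods are usually modeled by polynomials of degree $O(\log n)$ \cite{kwb}.

\section{Applications}\label{sec:app}

\subsection{Error Correction and Robust Regression}

Suppose that we observe $y=G\theta^\star+e+\zeta$. The vector $e$ contains gross errors, $\zeta$ is noise, and both may depend on $G$ and $\theta^\star$. Least absolute deviations regression tolerates any fraction of gross errors below $\rho_1$ when $n/d$ is large, and no fraction above it \cite{dmt,kp}.

\begin{corollary}\label{cor:reg}
Let $\gamma\in(0,\rs)$, and let $G\in\RR^{n\times d}$ be standard Gaussian with $n\ge10^4d/\gamma^2$. With probability at least $1-5\exp(-\gamma^2n/20000)$, the following holds for all $\theta^\star$, all $\zeta$, and all $e$ with at most $k=\lfloor(\rs-\gamma)n\rfloor$ nonzero entries. Algorithm \ref{alg:main} produces estimates $\theta_t$ with
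\[
\|\theta_t-\theta^\star\|\le\frac{41}{n}\Big(100^{-t}\|e+\zeta\|_1+\frac{101}{\gamma}\|\zeta\|_1\Big).
\]
If $\zeta=0$, then $\theta_{k+1}=\theta^\star$.
\end{corollary}

\begin{proof}
Take any $A$ with $\ker A=\range(G)$, and put $b=Ay$ and $\xs=e+\zeta$. The algorithm depends on $(A,b)$ only through the feasible set, so Theorem \ref{thm:main} applies. Define $\theta_t$ by $x_t=y-G\theta_t$. Then $x_t-\xs=G(\theta^\star-\theta_t)$ and $f(\xs)\le\|\zeta\|_1$, and (K4) completes the proof.
\end{proof}

\subsection{Database Reconstruction}

The original motivation of \cite{dmt} was privacy. Here $\theta^\star\in\{0,1\}^d$ is a database, and $y$ lists the answers to $n=\lceil10^4d/\gamma^2\rceil$ Gaussian linear queries, for a fixed $\gamma$. Suppose that a fraction $\rs-\gamma$ of the answers is arbitrary and that the others have error $o(\sqrt d)$. After a number of iterations logarithmic in $\|e+\zeta\|_1$, Corollary \ref{cor:reg} gives $\|\theta_t-\theta^\star\|^2=o(d)$. Rounding then recovers all but $o(d)$ entries. This raises the fraction of arbitrary answers that an efficient attack with $O(d)$ Gaussian queries can tolerate from $\rho_1$ to any constant below $\rs$.

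\section{Conclusion}

For Gaussian matrices with $m/n$ close to one, adding a spectral search to GFW yields uniform recovery at sparsity levels where $\ell_1$ minimization fails. As $m/n\to1$, the guarantee approaches $\rs\approx0.312$, which is also where the low-degree barrier begins. We have not shown an improvement at moderate or small ratios $m/n$, and this case of the question in \cite{kxah} remains open. Another open problem is to reach $\rs-\gamma$ in time polynomial in $1/\gamma$.

\appendix

\section{Construction of an Optimal Matched Pair}\label{ap:coupling}

We use Strassen's theorem \cite{str} in the following form. Let $\mu$ and $\nu$ be finite, compactly supported measures on $\RR$ with $\int H\,d\mu\le\int H\,d\nu$ for every convex $H$. Then they have a coupling under which the conditional mean of the second coordinate, given the first, equals the first.

\begin{proposition}\label{prop:coupling}
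There is a matched pair $(Z,Y)$ with $Y=Z$ whenever $Z\notin O$.
\end{proposition}

\begin{proof}
Partition $(0,\infty)$ into the sets
\[
I_1=(z_-,q],\quad O_1=B\cup(q,z_+],\quad I_0=(0,z_-]\setminus B,\quad O_0=(z_+,\infty).
\]
For $|Z|\in O_j$ we will choose $Y$ with $|Y|\in I_j$, in such a way that $(Z,Y)$ and $(-Z,-Y)$ have the same law. We must verify
\begin{equation}\label{eq:test}
\EE[H(Y)Z]=0,\qquad\EE[H(Y)(Z^2-1)]=0
\end{equation}
for every bounded measurable $H$. It suffices to treat separately the functions supported on $I_1$ and those supported on $I_0\cup(-I_0)$.

Both parts use the function $\Lambda(t)=t^4\varphi(t)/\varphi(1/t)$. With $v=2\ln t$ we have $\ln\Lambda=2v-\sinh v$, which is strictly concave for $v\ge0$ and vanishes at $0$. Since $\Lambda(2)>1>\Lambda(3)$, there is $t_0\in(2,3)$ such that $\Lambda>1$ on $(1,t_0)$ and $\Lambda<1$ on $(t_0,\infty)$.

\medskip\noindent\emph{Coupling $I_1$ with $O_1$.}
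Let $\kappa(t)=t-1/t$, which is increasing on $(0,\infty)$. Equip $I_1$ and $O_1$ with the measure $t\varphi(t)\,dt$. Let $\mu$ be the image of the measure on $I_1$ under $-\kappa$, and let $\nu$ be the image of the measure on $O_1$ under $\kappa$. Their masses are equal by \eqref{eq:E2}. Since $t\kappa(t)=t^2-1$, equation \eqref{eq:E1} shows that both have first moment $q\varphi(q)-z_-\varphi(z_-)$.

Parametrize the line by $\kappa(t)$, and note that $-\kappa(y)=\kappa(1/y)$. In the variable $t$, the measure $\mu$ has density $t^{-3}\varphi(1/t)$ on $[1/q,z_+)$, and $\nu$ has density $t\varphi(t)$ on $O_1$. On $(q,z_+)$ the ratio of the second density to the first is $\Lambda>1$. Thus $\nu-\mu$ is nonpositive on $[\kappa(1/q),\kappa(q)]$ and nonnegative outside it. A convex function minus its affine interpolant at these two endpoints has the same sign pattern. Hence its integral against $\nu-\mu$ is nonnegative. This is the cut criterion of \cite{kn}.

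Strassen's theorem now gives a measure $\pi_1$ on pairs $(y,t)\in I_1\times O_1$, with marginals $y\varphi(y)\,dy$ and $t\varphi(t)\,dt$, under which $\kappa(t)$ has conditional mean $-\kappa(y)$ given $y$. When $|Z|=t\in O_1$, draw $y$ from $\pi_1(\cdot\mid t)$ and set $Y=-\sign(Z)\,y$. For $H$ supported on $I_1$,
\begin{align*}
\EE[H(Y)Z]&=\int H(y)\,y\varphi(y)\,dy-\int H(y)\,d\pi_1=0,\\
\EE[H(Y)(Z^2-1)]&=\int H(y)\big(\kappa(y)+\kappa(t)\big)\,d\pi_1=0.
\end{align*}

\medskip\noindent\emph{Coupling $I_0$ with $O_0$.}
Let $\mu_0=(1-y^2)\varphi(y)\,dy$ on $I_0$ and $\nu_0=(t^2-1)\varphi(t)\,dt$ on $O_0$. Their masses are equal by \eqref{eq:E1}. We claim that
\[
\Gamma(y):=\mu_0((0,y])-\nu_0([1/y,\infty))\ge0\qquad\text{for }0<y\le z_-.
\]
We have $\Gamma(0+)=\Gamma(z_-)=0$. Outside the closure of $B$,
\[
\Gamma'(y)=(1-y^2)\varphi(y)\big(1-\Lambda(1/y)\big).
\]
Recall that $B\subset[0.23,0.29]$ and $1/3<1/t_0<1/2$. So $\Gamma$ increases on $(0,0.23]$ and on $[0.29,1/t_0]$, and it decreases to zero on $[1/t_0,z_-]$. On $[0.23,0.29]$ we have $\Gamma\ge0.23\varphi(0.23)-3\varphi(3)>0$. This proves the claim.

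By the claim, the quantile coupling of $y$ and $1/t$ is a coupling $\pi_0$ of $\mu_0$ and $\nu_0$ supported on $y\le1/t$. The function $y/(1-y^2)$ increases on $(0,1)$ and equals $t/(t^2-1)$ at $y=1/t$. Therefore
\[
\vartheta(y,t):=\frac{y}{1-y^2}\cdot\frac{t^2-1}{t}\in[0,1]\qquad\pi_0\text{-almost everywhere}.
\]
When $|Z|=t\in O_0$, draw $y$ from $\pi_0(\cdot\mid t)$. Set $Y=-\sign(Z)\,y$ with probability $(1+\vartheta)/2$, and $Y=\sign(Z)\,y$ otherwise.

Let $H$ be supported on $I_0\cup(-I_0)$. If $H$ is even, the first identity in \eqref{eq:test} holds by symmetry, and
\[
\tfrac12\EE[H(Y)(Z^2-1)]=-\int H\,d\mu_0+\int H(y)\,d\pi_0=0.
\]
If $H$ is odd, the second identity holds by symmetry, and
\[
\tfrac12\EE[H(Y)Z]=\int H(y)\Big(\frac{y}{1-y^2}-\vartheta(y,t)\,\frac{t}{t^2-1}\Big)\,d\pi_0=0.
\]
This proves \eqref{eq:test}, so the pair is matched.
\end{proof}

\end{document}
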